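# The Price of an Uncertain Covariance in the Maximum-Sharpe Portfolio Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

How much Sharpe ratio must we give up if the covariance matrix is known only approximately? The AlphaRob method competes with the best combination of the minimum-variance and maximum-Sharpe portfolios, and its analysis takes the covariance as given. We study the same regret when the covariance is known up to a factor $\kappa>1$. We assume $n$ Gaussian samples of $p$ assets, with $p/n\to c$. The maximum Sharpe ratio is bounded but may be arbitrarily small, and the minimum-variance portfolio earns at least a fraction $\theta_-\in(0,1)$ of it. For $c>1$, we prove that the asymptotic minimax regret over all policies is
$$\Big(\big(1+\sqrt{1-\theta_-^2}\,\big)/\theta_-\Big)^{\gamma(c,\kappa)}$$
up to factors polynomial in $\kappa$. The exponent $\gamma$ is an explicit ratio of elliptic integrals. Hence the regret is exponential in $\sqrt\kappa$, and we find the exact rate. As $\theta_-\to0$, the regret has order $\sqrt{\log(1/\theta_-)}$ when $c=1$, and tends to $(1-c)^{-1/2}$ when $c<1$. The cause is a bias–variance tradeoff in estimating the minimum-variance portfolio. For policies that ignore mean returns, this tradeoff holds at every level of the Sharpe ratio.

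*Keywords:* Finance, Robust optimization, Sharpe ratio, Minimax regret, Minimum-variance portfolio

## 1. Introduction

A portfolio built from a short history inherits the errors in both the estimated mean and the estimated covariance. Errors in the mean are usually considered the greater danger. Many investors therefore discard the mean and hold a regularized minimum-variance portfolio (Jagannathan & Ma, 2003; Ledoit & Wolf, 2017).

Chakrabarti (2021) proposed a way to judge such choices. The regret of a policy compares its expected Sharpe ratio with that of the best combination portfolio for the available sample size. A key quantity is $\theta$, the Sharpe ratio of the minimum-variance portfolio divided by the maximum Sharpe ratio. The resulting algorithm, AlphaRob, assumes $\theta\ge\theta_-$, with a default of $0.2$.

That analysis treats the covariance as known, and leaves uncertainty sets for the covariance as an extension. The experiments use estimated covariances, with up to 500 assets and at most 120 samples. This leads to two questions:

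*How small can the regret be if the covariance is only known to lie in an uncertainty set?*

*If the true minimum-variance portfolio has a good Sharpe ratio, can an estimate of it be trusted to have one too?*

Earlier work answers related questions. One line of research computes the performance of particular rules. This includes combination portfolios with an estimated covariance (Kan et al., 2022; Bodnar et al., 2023) and ridge rules in the parallel problem of classification (Dobriban & Wager, 2018). Donoho & Ghorbani (2018) find the best eigenvalue shrinkage against a worst-case but known mean in spiked models. These results do not limit what an arbitrary policy can do.

Another line gives lower bounds. Pav (2014) uses the Cramér–Rao inequality to bound the loss caused by a noisy mean. That bound does not grow with the uncertainty about the covariance. Derumigny & Schmidt-Hieber (2023) prove that bias–variance tradeoffs are unavoidable in several statistical models. We know of no such result for the minimum-variance portfolio with more assets than samples.

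### 1.1. Our Approach

We give the investor a reference matrix $\Sigma_0$ and the guarantee $\Sigma_0/\kappa\preceq\Sigma\preceq\Sigma_0$. If only volatility mattered, this uncertainty would be mild. Using $\Sigma_0$ in place of $\Sigma$ inflates the minimum volatility by at most $\sqrt\kappa$. We show that, for Gaussian returns with $p/n\to c>1$, the cost in worst-case regret is exponential in $\sqrt\kappa$.

The argument has three steps. First, the mean vector may point against the bias of the estimated portfolio. So a policy with finite regret must estimate the minimum-variance portfolio with limited bias.

Second, the expectation of any symmetric estimator applies a filter to the eigenvalues of $\Sigma$. We prove that, on a suitable family of markets, bounded variance forces this filter to extend analytically to a disk of radius $\sqrt c$. This holds even for nonlinear and adaptive estimators. To prove it, we duplicate each relevant eigenvalue in a direction that the data cannot locate.

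Third, we find the smallest analytic filter with the required bias, and we turn it into a policy. This gives the matching upper bound.

Several ingredients come from elsewhere. Unbiased estimates of matrix polynomials were used to approximate inverses by Agarwal et al. (2017) and Kong & Valiant (2018). Complex analysis gave sharp statistical exponents in Polyanskiy et al. (2017). Power laws for analytic continuation are classical; see Trefethen (2020) and Grabovsky & Hovsepyan (2020). We also use the second-moment method for spiked models (Banks et al., 2018; Perry et al., 2018).

Section 2 defines the problem and Section 3 states the results. Section 4 presents the reduction to filters and the policy. Section 5 discusses limitations. All proofs are in the appendix.

## 2. Formal setup

We observe independent returns $r_1,\dots,r_n\sim N(\mu,\Sigma)$ in $\mathbb R^p$, with $p\ge2$. A policy is a measurable map from these data to a portfolio $w$ with $\mathbf 1^Tw=1$. Write $\|w\|_\Sigma^2=w^T\Sigma w$. Following Chakrabarti (2021), the expected Sharpe ratio averages over both the training data and a new return:
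$$\mathcal S=\frac{E[\mu^Tw]}{\sqrt{E\|w\|_\Sigma^2+\operatorname{Var}(\mu^Tw)}}.$$

**Notation.** Replace $r$ by $\Sigma_0^{-1/2}r$, and $w$ by $\|\Sigma_0^{-1/2}\mathbf 1\|\,\Sigma_0^{1/2}w$. Sharpe ratios do not change. The budget constraint becomes $e^Tw=1$ for a known unit vector $e$, and the uncertainty set becomes
$$\mathcal U=\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq I\}.$$
We write eigenvalues of $\Sigma$ as $s=1-t$, where $t\in[0,\rho]$ and $\rho=1-1/\kappa$. Define
$$z=\Sigma^{-1/2}\mu,\quad m=\Sigma^{-1/2}e,\quad \sigma=\frac1{\|m\|},\quad a=\sigma m^Tz,\quad\theta=\frac a{\|z\|},\quad\Delta=\|z\|^2-a^2 .$$
The minimum-variance portfolio is $w_{\rm MV}=\sigma^2\Sigma^{-1}e$. Its volatility is $\sigma\in[\kappa^{-1/2},1]$ and its Sharpe ratio is $a$. The maximum Sharpe ratio is $\|z\|$.

Our benchmark is the value of the best combination portfolio given in Theorem 4 of Chakrabarti (2021). It can be written as
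$$\mathcal S_\star=\sqrt{a^2+\frac{\Delta^2}{\Delta+p/n}}.\tag{1}$$
The regret of a policy is $\mathcal S_\star/\mathcal S$. It is infinite if $\mathcal S\le0$ or if the portfolio has infinite variance. Our lower bounds use only the fact that $\mathcal S_\star\ge a$.

Fix $\kappa>1$, $\theta_-\in(0,1)$ and $z_+\in(0,\infty)$. The set of markets and the minimax regret are
$$\mathcal M=\{(\mu,\Sigma):\Sigma\in\mathcal U,\ 0<\|z\|\le z_+,\ \theta\ge\theta_-\},\qquad R_{n,p}=\inf_{\text{policies}}\ \sup_{\mathcal M}\frac{\mathcal S_\star}{\mathcal S}.$$
Policies may depend on $\kappa$, $\theta_-$ and $z_+$. Let $\underline R$ and $\overline R$ be the lower and upper limits of $R_{n,p}$ as $n\to\infty$ and $p/n\to c\in(0,\infty)$. Limits in $\kappa$ or $\theta_-$ are always taken afterwards.

## 3. Analysis of the Minimax Regret

We begin with more assets than samples. For $c>1$, define
$$\psi(y)=\frac1{\sqrt{|y(y-\rho)(c-\rho y)|}},\qquad \gamma=\frac{\int_1^{\sqrt c}\psi(y)\,dy}{\int_\rho^1\psi(y)\,dy},\qquad \Lambda=\left(\frac{1+\sqrt{1-\theta_-^2}}{\theta_-}\right)^{\gamma}.$$

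**Theorem 1.** *Let $c>1$. There is a constant $C$, depending only on $c$ and $z_+$, such that for all $\kappa>1$ and $\theta_-\in(0,1)$,*
$$\frac{\Lambda}{C\kappa^2}\ \le\ \underline R\ \le\ \overline R\ \le\ C\kappa^{3/2}\Lambda .$$
*In particular, for fixed $\kappa$, both $\underline R$ and $\overline R$ have order $\theta_-^{-\gamma}$. For fixed $\theta_-$, both satisfy*
$$\lim_{\kappa\to\infty}\frac{\log R}{\sqrt\kappa}=\operatorname{arccosh}\Big(\frac1{\theta_-}\Big)\cdot\frac{\sqrt{c-1}}2\int_1^{\sqrt c}\frac{dy}{\sqrt{y(y-1)(c-y)}}.$$

At AlphaRob's default $\theta_-=0.2$, we have $\Lambda\approx9.9^{\gamma}$. For $c=4$, the exponent $\gamma$ is about $0.5$, $2.1$ and $8.4$ when $\kappa$ is $2$, $10$ and $100$. The growth is exponential in $\sqrt\kappa$ for every $\theta_-<1$, however close to one.

The markets behind the lower bound have means too small to be learned. If a policy ignores the means, their size no longer matters. Call a policy *mean-free* if adding the same vector to all observations leaves its output unchanged. Every minimum-variance portfolio computed from centered returns is mean-free, whatever covariance estimator it uses. Define the *volatility inflation* of such a policy as
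$$\sup_{\Sigma\in\mathcal U}\ (E\|w\|^2_\Sigma)^{1/2}/\sigma.$$

**Theorem 2.** *Let $c>1$ and fix any $\zeta>0$. Consider mean-free policies whose expected return is nonnegative whenever $\Sigma\in\mathcal U$, $\|z\|=\zeta$ and $\theta\ge\theta_-$. Their volatility inflation is at least $\Lambda/(C\kappa^2)-o(1)$. For all large $n$, one such policy has volatility inflation at most $C\kappa^{3/2}\Lambda$. Here $C$ depends only on $c$.*

This answers our second question. Suppose the true minimum-variance portfolio earns at least 99% of the maximum Sharpe ratio. An estimate of it must still either lose money on average in some such market, or have volatility inflation exponential in $\sqrt\kappa$.

The behavior changes at $c=1$.

**Theorem 3.** *Fix $\kappa>1$.*

*(a) If $c=1$, then $\underline R$ and $\overline R$ have order $\sqrt{\log(1/\theta_-)}$ as $\theta_-\to0$.*

*(b) If $c<1$, then $\overline R\le(1-c)^{-1/2}$ for every $\theta_-$, and $\underline R\to(1-c)^{-1/2}$ as $\theta_-\to0$.*

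The upper bound in (b) is the familiar cost of using the sample covariance. The new part is the lower bound. As $\theta_-\to0$, even an arbitrarily accurate reference matrix gives no improvement over that cost.

If we remove the floor on $\theta$, we get a statement for every sample size.

**Theorem 4.** *Let $\kappa>1$, and replace the condition $\theta\ge\theta_-$ by $\theta>0$. If $n\le p$, every policy has infinite worst-case regret. If $n>p$, every policy has worst-case regret at least $\sqrt{(n-1)/(n-p)}$.*

**Remark 1.** For $\kappa=1$, the portfolio $e+(I-ee^T)\hat\mu$, where $\hat\mu$ is the sample mean, has expected return $a+\Delta$. Its variance is bounded, and $\mathcal S_\star\le a+\Delta\sqrt{n/p}$. So its worst-case regret is finite with no floor on $\theta$. When $n\le p$, the slightest uncertainty about the covariance makes the floor necessary.

## 4. Robust Optimization

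### 4.1. Reduction to a problem in one variable

Let $\mathcal H$ be the space of real power series $f(t)=\sum_kf_kt^k$ with
$$\|f\|^2=\sum_kf_k^2c^k<\infty.$$
This norm is the root mean square of $f$ on the circle $|t|=\sqrt c$. The reproducing kernel of $\mathcal H$ is $c/(c-tt')$.

The vector $f(I-\Sigma)e$ points close to $w_{\rm MV}$ when $(1-t)f(t)$ is close to one on $[0,\rho]$. For $\epsilon\in(0,1)$, define
$$\mathcal N(\epsilon)=\inf\Big\{\|f\|:\ f\in\mathcal H,\ \max_{0\le t\le\rho}|1-(1-t)f(t)|\le\epsilon\Big\}.\tag{2}$$
The next theorem shows that this quantity controls all policies.

**Theorem 5.** *Let $c\ge1$. There is a constant $C$, depending only on $c$ and $z_+$, such that for every $\epsilon\in(0,\theta_-)$,*
$$\frac{\mathcal N(\theta_-)}{4\kappa^{3/2}}\ \le\ \underline R\ \le\ \overline R\ \le\ C\max\Big\{\kappa,\ \frac{\sqrt\kappa\,\mathcal N(\epsilon)}{1-\epsilon/\theta_-}\Big\}.$$

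The residual $1-(1-t)f(t)$ must be small on $[0,\rho]$, but it equals one at $t=1$. That point lies inside the disk of radius $\sqrt c$ exactly when $c>1$. This explains the three regimes.

**Theorem 6.** *Let $A(\epsilon)=\operatorname{arccosh}(1/\epsilon)$.*

*(a) If $c>1$, then $\gamma\le\frac\pi4\sqrt{c\kappa}$. Also, for a constant $C$ depending only on $c$,*
$$\frac{e^{\gamma A(\epsilon)}}{C\sqrt\kappa}\le1+\mathcal N(\epsilon)\le Ce^{\gamma A(\epsilon)}.$$

*(b) If $c=1$ and $\kappa$ is fixed, then $\mathcal N(\epsilon)^2$ has order $\log(1/\epsilon)$ as $\epsilon\to0$.*

### 4.2. Algorithm

The upper bound in Theorem 5 comes from the following policy. Let $\Pi=I-ee^T$.

**Algorithm 1.** The input is a polynomial $f$ that is feasible in Eq. 2 for some $\epsilon<\theta_-$.

1. Compute $\hat\mu$ and $n-1$ orthonormal contrasts $y_1,\dots,y_{n-1}$ of the returns. The contrasts are independent $N(0,\Sigma)$ vectors.
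2. Let $U_0=e$. For $k\geq1$, let $U_k$ be the average of $(I-y_{i_1}y_{i_1}^T)\cdots(I-y_{i_k}y_{i_k}^T)e$ over all ordered tuples of distinct indices.
3. Set $U=\sum_kf_kU_k$ and $X=U+\sqrt\kappa\,\|f\|\,\Pi\hat\mu$.
4. Return $w=e+\Pi X/\max\{e^TU,\ (1-\epsilon)/2\}$.

The output combines two portfolios. The first is a bias-corrected minimum-variance portfolio, and the second is a zero-cost tilt towards the sample mean.

## 5. Discussion

We determined how far a regret guarantee for combination portfolios can be extended to an uncertain covariance. For $c<1$, the cost is at most a constant. For $c>1$, the best possible guarantee is exponential in $\sqrt\kappa$ and a power of $1/\theta_-$. Both exponents are exact. The obstacle is the bias of the estimated minimum-variance portfolio, which has a limited effect on volatility but can reverse the sign of the expected return.

The results have several limitations. The lower bounds on regret need $\mathcal M$ to contain arbitrarily weak means, although Theorem 2 does not. Except for Theorem 4, the results are asymptotic in $n$. The polynomial factors in $\kappa$ are not optimized, and they matter at moderate $\kappa$. The lower bounds extend to any family of distributions that contains these Gaussian markets, but we proved the upper bounds only for Gaussian returns. Finally, these are worst-case statements, so they do not conflict with AlphaRob's empirical performance. They show that a better guarantee needs further assumptions, such as a link between the mean and the eigenvectors of the covariance.

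## Appendix: Proofs

Throughout, $b=\theta_-/\sqrt{1-\theta_-^2}$ and $s_j=1-t_j$.

### A. From regret to bias

**Lemma 1.** *Suppose a policy has regret at most $R<\infty$ on $\mathcal M$. Then for every $\Sigma\in\mathcal U$, when the data are $N(0,\Sigma)$,*
$$E\|w\|_\Sigma^2\le R^2\sigma^2\qquad\text{and}\qquad\|Ew-w_{\rm MV}\|_\Sigma\le b\sigma.\tag{3}$$

*Proof.* Take $y\perp m$ with $\|y\|\le1/b$, and put $\mu_1=\Sigma^{1/2}(\sigma m+y)$. For small $\delta>0$, the market $(\delta\mu_1,\Sigma)$ is in $\mathcal M$ and has $a=\delta$. Let $P_\delta$ be the law of its data. Since $\mathcal S_\star\ge a$,
$$\mu_1^TE_\delta w\ge R^{-1}(E_\delta\|w\|_\Sigma^2)^{1/2}.$$

Fix one such $\delta_0$. Then $w\in L^2(P_{\delta_0})$, and $\delta\mapsto dP_\delta/dP_{\delta_0}$ is continuous in that space. So $E_\delta w\to E_0w$ as $\delta\to0$. Fatou's lemma gives
$$\sigma+y^T\Sigma^{1/2}(E_0w-w_{\rm MV})=\mu_1^TE_0w\ge R^{-1}(E_0\|w\|_\Sigma^2)^{1/2}.\tag{4}$$
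Taking $y=0$ gives the first claim. The vector $\Sigma^{1/2}(E_0w-w_{\rm MV})$ is orthogonal to $m$. Taking $y$ opposite to it, with length $1/b$, gives the second. ∎

Every portfolio has $\|w\|_\Sigma\ge\sigma$, so Eq. 3 implies $R\ge1$.

**Proof of Theorem 4.** Suppose the regret is at most $R<\infty$. Lemma 1 holds for every $b>0$, so $w$ is unbiased for $w_{\rm MV}$ on $\mathcal U$. If $n<p$, append samples that $w$ ignores, so that $n=p$. The statistic $S=\sum_ir_ir_i^T$ is sufficient. It is also complete, because $\mathcal U$ has nonempty interior.

Let $\tilde w=S^{-1}e/(e^TS^{-1}e)$. This is $e$ minus the least-squares coefficient of $e^Tr$ on $\Pi r$. Its error has a centered multivariate $t$ distribution with $n-p+2$ degrees of freedom (see Okhrin & Schmid, 2006). So $\tilde w$ is integrable and unbiased. The inverse Wishart mean gives
$$E\|\tilde w\|_\Sigma^2=\sigma^2\Big(1+\frac{p-1}{n-p}\Big),$$
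which is infinite when $n=p$. Completeness gives $E[w\mid S]=\tilde w$. Jensen's inequality and Eq. 3 finish the proof. ∎

### B. Two tools for the lower bounds

Suppose $w$ satisfies Eq. 3 on $\mathcal U$. For any orthogonal $O$ with $Oe=e$, so does $O^Tw(Or_1,\dots,Or_n)$. Both conditions are convex, so we may average over $O$ under Haar measure. Hence we may assume
$$E_{O\Sigma O^T}\,w=O\,E_\Sigma w\qquad\text{whenever }Oe=e.\tag{5}$$

**Lemma 2.** *Assume Eqs. 3 and 5. Let $v\perp e$ be a unit eigenvector of $\Sigma\in\mathcal U$ with eigenvalue $s$. For any $y$ orthogonal to both $e$ and $v$,*
$$y^TEw=E\Big[(v^Tw)\sum_i(v^Tr_i)\;y^T(s^{-1}I-\Sigma^{-1})r_i\Big].$$

*Proof.* Let $\Omega=vy^T-yv^T$. Apply Eq. 5 with $O=\exp(x\Omega)$, multiply by $v^T$, and differentiate at $x=0$. The right side gives $y^TEw$. On the left, the Gaussian likelihood ratio is differentiable in $L^2$, with derivative
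$$-\sum_ir_i^T\Omega\Sigma^{-1}r_i=\sum_i(v^Tr_i)\,y^T(s^{-1}I-\Sigma^{-1})r_i.$$
Since $w\in L^2$, we may differentiate under the expectation. ∎

We now describe the hard markets. Split $\mathbb R^p=E_1\oplus E_2$, where $E_1$ contains $e$ and has fixed dimension. Let $d=\dim E_2$. Fix a covariance $\Sigma_1$ on $E_1$ and distinct numbers $t_1,\dots,t_J\in[0,\min\{1,c\})$. Draw a uniform orthonormal frame $V=(v_1,\dots,v_J)$ in $E_2$, and set
$$\mu=0,\qquad\Sigma=\Sigma_1\oplus\Big(I-\sum_jt_jv_jv_j^T\Big).\tag{6}$$
Let $x_i$ be the $E_2$-component of $r_i$, and let $\mathcal D$ denote all the data. Expectations now include the draw of $V$.

**Lemma 3.** *Let $\eta_i$ be a fixed linear function of the $E_1$-component of $r_i$, with variance $\tau^2$. Put $h=\sum_i\eta_ix_i$. Let $u=u(\mathcal D)\in E_2$ satisfy $E\|u\|^2\le M^2$ along a sequence of sample sizes. Then there are a subsequence and a function $\phi\in\mathcal H$, with $\|\phi\|\le\tau M/\sqrt c$, such that*
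$$E[(v_j^Tu)(v_j^Th)]\to s_j\phi(t_j)\qquad\text{for all }j.$$

*Proof.* Put $k_j=E[v_jv_j^Th\mid\mathcal D]$, so that the expectation in question is $E[u^Tk_j]$. We will show that
$$E[k_j^Tk_l]\to\frac{\tau^2s_js_l}{c-t_jt_l}.\tag{7}$$
Given this, pass to a subsequence on which $E[u^Tk_j]/s_j$ converges to some $\xi_j$ for every $j$. By Cauchy–Schwarz, for all real $\alpha_j$,
$$\Big(\sum_j\alpha_j\xi_j\Big)^2\le\frac{\tau^2M^2}c\sum_{j,l}\alpha_j\alpha_l\frac c{c-t_jt_l}.$$
The last fraction is the reproducing kernel of $\mathcal H$. So the Riesz representation theorem provides $\phi$. We prove Eq. 7 in three steps.

*Step 1: The data cannot locate $V$.* Let $P_0$ be the law under which the $x_i$ are standard Gaussian, and let $L_V$ be the likelihood ratio of Eq. 6 to $P_0$. Let $V'$ be an independent copy of $V$. Put $Y=V^TV'$, $T=\operatorname{diag}(t_j)$ and $\bar t=\max_jt_j$. A Gaussian integral gives
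$$E_0[L_VL_{V'}]=\det(I-TYTY^T)^{-n/2}\le\det(I-YY^T)^{-n\bar t^2/2}.$$
For the inequality, the singular values of $T^{1/2}YT^{1/2}$ are at most $\bar t$ times those of $Y$. Also, $1-\bar t^2x\ge(1-x)^{\bar t^2}$ on $[0,1]$.

The density of $Y$ is proportional to $\det(I-YY^T)^{(d-2J-1)/2}$ on the matrices of operator norm less than one (Eaton, 1989, Chapter 7). Restricting to $\|Y\|_F\le d^{-1/2}$ shows that the normalizing integral is at least a constant times $d^{-J^2/2}$. Since $\bar t^2<c$, the number $d'=d-2J-1-n\bar t^2$ has order $d$. Using $\det(I-YY^T)\le\exp(-\|Y\|_F^2)$, we get
$$E_0\big\|E_V[L_Vv_lv_l^T]\big\|_F^2=E\big[Y_{ll}^2\,E_0[L_VL_{V'}]\big]\le O(d^{J^2/2})\int Y_{ll}^2\exp(-d'\|Y\|_F^2/2)\,dY=O(1/d).$$
So, uniformly over unit vectors $\hat v=\hat v(\mathcal D)$,
$$E(v_l^T\hat v)^2=E_0\big[\hat v^TE_V[L_Vv_lv_l^T]\hat v\big]=O(d^{-1/2}).$$

Now let $Z=Z(V,\mathcal D)$ be bounded in $L^4$. Put $g=E[Zv_l\mid\mathcal D]$, and let $\hat v$ be its direction. Hölder's inequality gives
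$$E\|g\|^2=E\big[Z\,\|g\|\,v_l^T\hat v\big]\le\|Z\|_{L^4}^2\,\|v_l^T\hat v\|_{L^2}\to0.\tag{8}$$

*Step 2: A formula for $k_j$.* Let $S=n^{-1}\sum_ix_ix_i^T$ and $B_j=n(t_j/s_j)S$. Condition on $\mathcal D$ and on the other columns of $V$. Then $v_j$ lies on a sphere of dimension $d-J$, with density proportional to $\exp(-v^TB_jv/2)$. The projection onto its tangent space is $I-VV^T$.

On this sphere, the tangential gradient satisfies $\int\nabla F=(d-J)\int Fv$ for smooth $F$. Apply this to $F(v)=(v^Th)\exp(-v^TB_jv/2)$, and then average over the other columns:
$$E\big[(I-VV^T)\big(h-(v_j^Th)B_jv_j\big)\,\big|\,\mathcal D\big]=(d-J)k_j.$$
Rearranging,
$$\big(B_j+(d-J-nt_j)I\big)k_j=h+n\sum_lE[Z_{jl}v_l\mid\mathcal D],$$
where
$$nZ_{jl}=(v_j^Th)\big(v_l^TB_jv_j-nt_j\mathbf 1_{j=l}\big)-v_l^Th .$$
Both $v_l^Th$ and $v_l^TB_jv_j-nt_j\mathbf 1_{j=l}$ are sums of $n$ independent centered variables with a fixed law and all moments. They are therefore $O(\sqrt n)$ in $L^8$, and $Z_{jl}$ is bounded in $L^4$.

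Let $Q_j=(B_j+(d-J-nt_j)I)^{-1}$. Since $t_j<c$, its operator norm is $O(1/n)$. By Eq. 8, $k_j-Q_jh\to0$ in $L^2$.

*Step 3: The limit.* The $\eta_i$ are independent of the $x_i$. Hence
$$E[h^TQ_jQ_lh]=\tau^2n\,E\operatorname{tr}(Q_jQ_lS).$$
The matrix $S$ is a bounded-rank perturbation of a white Wishart matrix. So its spectral distribution tends to the Marchenko–Pastur law $F_c$ (Bai & Silverstein, 2010). Its expected second moment is bounded, so the last display tends to
$$\tau^2s_js_l\,c\int\frac{x\,dF_c(x)}{\big(t_jx+s_j(c-t_j)\big)\big(t_lx+s_l(c-t_l)\big)}.$$
Substitute $x=1+c-2\sqrt c\cos\varphi$. Then $x\,dF_c(x)=\frac2\pi\sin^2\varphi\,d\varphi$ on $[0,\pi]$, and
$$\frac{\sin\varphi}{tx+(1-t)(c-t)}=\frac{\sin\varphi}{c-2t\sqrt c\cos\varphi+t^2}=\frac1c\sum_{k\ge0}\Big(\frac t{\sqrt c}\Big)^k\sin\big((k+1)\varphi\big).$$
Orthogonality of the sines gives Eq. 7. ∎

### C. The lower bound in Theorem 5

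By Lemma 1, it suffices to prove the following.

**Lemma 4.** *Let $c\ge1$. Suppose that for infinitely many $n$ some estimator with $e^Tw=1$ satisfies Eq. 3 on $\mathcal U$. Then $\mathcal N(\theta_-)\le4\kappa^{3/2}R$.*

*Proof.* Assume Eq. 5. Let $\nu$ be a probability measure with positive weights $\nu_j$ on finitely many points $t_j\in[0,\rho]$. Put $\sigma^2=\sum_j\nu_js_j$ and $e_j=\sqrt{\nu_js_j}/\sigma$. Choose $E_1$ with an orthonormal basis $u_1,\dots,u_J$ such that $e=\sum_je_ju_j$. In Eq. 6, take $\Sigma_1=\sum_js_ju_ju_j^T$. Then $\Sigma\in\mathcal U$ and $e^T\Sigma^{-1}e=\sigma^{-2}$, in agreement with our notation.

Define $\xi_j$ by $u_j^TEw=\xi_je_j$. By Eq. 5, it does not depend on $V$. Apply Lemma 2 with $v=v_j$ and $y=u_j-e_je$. The vectors $u_j$ and $v_j$ have the same eigenvalue, so $(s_j^{-1}I-\Sigma^{-1})u_j=0$. Dividing by $e_j$, we get
$$\xi_j=1+E\Big[(v_j^Tw)\sum_i(v_j^Tx_i)\big(e^T\Sigma^{-1}r_i-s_j^{-1}e^Tr_i\big)\Big].$$

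Apply Lemma 3 twice, with $u$ the $E_2$-component of $w$ and $M=\sqrt\kappa R\sigma$. First take $\eta_i=e^T\Sigma^{-1}r_i$, which has variance $\sigma^{-2}$. Then take $\eta_i=e^Tr_i$, which has variance at most one. We obtain $\phi_1$ and $\phi_2$, each of norm at most $R\sqrt{\kappa/c}$. Along a subsequence, $\xi_j\to f(t_j)$ for all $j$, where
$$f=1+(1-t)\phi_1-\phi_2,\qquad\|f\|\le1+(2+\sqrt c)R\sqrt{\kappa/c}\le4\sqrt\kappa R.$$

Put $g_j=s_jf(t_j)/\sigma^2$. The budget constraint gives $\sum_j\nu_jg_j=1$. The bias condition in Eq. 3 gives $\sum_j\nu_j(g_j-1)^2\le b^2$. Therefore
$$\sum_j\nu_j\big(1-(1-\theta_-^2)g_j\big)^2\le\theta_-^4+(1-\theta_-^2)^2b^2=\theta_-^2 .$$
So $\tilde f=(1-\theta_-^2)f/\sigma^2$ lies in the ball of radius $4\kappa^{3/2}R$ in $\mathcal H$, and
$$\int\big(1-(1-t)\tilde f(t)\big)^2d\nu\le\theta_-^2 .$$

The ball is convex and weakly compact. The integral is convex and weakly continuous in $\tilde f$, and linear in $\nu$. By the minimax theorem (Sion, 1958), one $\tilde f$ in the ball satisfies this inequality for all finitely supported $\nu$. Taking point masses shows that it is feasible in Eq. 2 with $\epsilon=\theta_-$. ∎

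### D. The upper bound in Theorem 5

**Lemma 5.** *Let $c\ge1$ and fix a polynomial $f$. The vector $U$ of Algorithm 1 satisfies, uniformly on $\mathcal U$,*
$$EU=f(I-\Sigma)e,\qquad\operatorname{Var}(e^TU)=O(1/n),\qquad E\|U\|^2_\Sigma\le\kappa\|f\|^2+o(1).$$

*Proof.* The first claim follows from independence. For the others, work in an eigenbasis of $\Sigma$, with eigenvalues $s_q=1-t_q$. Write $I-y_iy_i^T=(I-\Sigma)+\Xi_i$. The $\Xi_i$ are independent and centered, with
$$E[\Xi_{qr}\Xi_{q'r'}]=s_qs_r(\mathbf 1_{q=q',\,r=r'}+\mathbf 1_{q=r',\,r=q'}).$$
Expanding the products gives $U=\sum_{j\le\deg f}H_j$, where
$$(H_j)_{q_0}=\sum_{q_1,\dots,q_j}f[t_{q_0},\dots,t_{q_j}]\;e_{q_j}\operatorname*{avg}_{i_1,\dots,i_j\text{ distinct}}\ \prod_{l=1}^j(\Xi_{i_l})_{q_{l-1}q_l}.$$
Square brackets denote divided differences. They appear because the $j$-th divided difference of $t^k$ is the sum of all monomials of degree $k-j$ in its arguments.

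Different $H_j$ are uncorrelated. For $j\ge1$, a second moment of $H_j$ is $(1+O(1/n))n^{-j}$ times a sum over pairs of walks $q,q'$ of length $j$, together with a matching of their steps. Matched steps must use the same undirected edge. Each $q$ has a bounded number of such partners and matchings, and all coefficients are bounded.

Consider $\operatorname{Var}(e^TH_j)$, in which a pair has weight $e_{q_0}e_{q_j}e_{q'_0}e_{q'_j}$. If $q_0\ne q_j$, these are the only vertices of odd degree. So $q'$ has the same two ends, and the weight is $e_{q_0}^2e_{q_j}^2$. If $q_0=q_j$, then $q'$ is closed too, and the weight is at most $e_{q_0}^2$. In both cases the weights sum to $O(p^{j-1})$. This proves the second claim.

In $E\|H_j\|^2_\Sigma$, both walks start at the same vertex. By parity, they also end at the same vertex. A walk with no repeated vertex pairs only with itself, under the identity matching. There are $O(p^{j-1})$ other walks with a given last vertex. Reading walks backwards, we get
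$$E\|U\|_\Sigma^2=\mathbb E\sum_jc^j\,s_{q_0}\Big(\prod_{l=1}^js_{q_l}^2\Big)f[t_{q_0},\dots,t_{q_j}]^2+o(1).\tag{9}$$
Here $q_0$ is drawn with probabilities $e_q^2$, and $q_1,q_2,\dots$ are independent and uniform.

To bound this sum, take a polynomial $F$ and a point $t=1-s\in[0,\rho]$. Let $g(x)=(F(x)-F(t))/(x-t)$. Then $F(t)+xg(x)=F(x)+tg(x)$. By convexity of the squared norm,
$$F(t)^2+c\|g\|^2=\|F+tg\|^2\le\|F\|^2/s+t\|g\|^2.$$
Since $c\geq1$, we have $c-t\ge cs$. Hence
$$sF(t)^2+cs^2\|g\|^2\le\|F\|^2.$$
Start from $F=f$ and apply this successively at $t_{q_0},t_{q_1},\dots$, each time replacing $F$ by $g$. This yields
$$\sum_jc^j\Big(\prod_{l=0}^{j-1}s_{q_l}^2\Big)s_{q_j}\,f[t_{q_0},\dots,t_{q_j}]^2\le\|f\|^2 .$$
The $j$-th term in Eq. 9 is $s_{q_j}/s_{q_0}\le\kappa$ times the $j$-th term here. ∎

**Proof of the upper bound.** Let $f$ be a feasible polynomial, and put $M=\sqrt\kappa\|f\|$ and $G=\Sigma f(I-\Sigma)$. Then $\|G-I\|_{\rm op}\le\epsilon$. So
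$$B:=E[e^TU]=m^TGm\in[(1-\epsilon)\sigma^{-2},\,2\kappa].$$
By Lemma 5,
$$(E\|X\|_\Sigma^2)^{1/2}\le M\Big(1+\sqrt{z_+^2+c}\Big)+o(1).$$
The coordinates of $X$ are polynomials of bounded degree in Gaussian variables. For such polynomials, the $L^4$ norm is at most a constant times the $L^2$ norm (Janson, 1997, Chapter 5). So $E\|X\|^4$ is bounded. Next,
$$Bw-X=(B-e^TU)e+\Big(\frac B{\max\{e^TU,(1-\epsilon)/2\}}-1\Big)\Pi X .$$
The last coefficient is bounded, and tends to zero in probability by Lemma 5. Hence $Bw-X\to0$ in $L^2$, uniformly on $\mathcal M$.

The expected return of $X$ is $z^TGm+M\|\Pi\mu\|^2$. We have
$$z^TGm\ge\|m\|(a-\epsilon\|z\|)\ge a(1-\epsilon/\theta_-),$$
$$\Delta=\min_\lambda(\mu-\lambda e)^T\Sigma^{-1}(\mu-\lambda e)\le\kappa\|\Pi\mu\|^2 .$$
Replacing $X$ by $Bw$ changes the expected return by $o(1)\|\mu\|$. This is $o(1)a$, because $\|\mu\|\le a/\theta_-$. Finally, $\operatorname{Var}(\mu^Tw)\le z_+^2E\|w\|_\Sigma^2$. So for large $n$, uniformly on $\mathcal M$,
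$$\mathcal S\ge\frac1C\Big(\frac{a(1-\epsilon/\theta_-)}M+\frac\Delta\kappa\Big),$$
where $C$ depends only on $c$ and $z_+$.

Comparing with $\mathcal S_\star\le a+\Delta\sqrt{n/p}$ proves the bound with $\|f\|$ in place of $\mathcal N(\epsilon)$. The Taylor polynomials of any $f\in\mathcal H$ converge to it in norm and uniformly on $[0,\rho]$. Applying the bound to them, with tolerances tending to $\epsilon$, completes the proof. ∎

### E. Proof of Theorem 6

Let $c\ge1$. The Schwarz–Christoffel map
$$\Psi(x)=\int_\rho^x\frac{dy}{\sqrt{y(y-\rho)(c-\rho y)}}$$
sends the upper half-plane onto a rectangle of height $K=\int_0^\rho\psi$. The corners are the images of $0$, $\rho$, $c/\rho$ and $\infty$. The inversion $x\mapsto c/\bar x$ swaps $0$ with $\infty$, and $\rho$ with $c/\rho$. So it corresponds to reflection in the vertical midline of the rectangle.

It follows that $\Psi$ maps the upper half of the disk $|x|\le\sqrt c$ onto $[0,\Psi(\sqrt c)]\times[0,K]$. The interval $[0,\rho]$ goes to the left side, and the semicircle goes to the right side. By reflection, $\operatorname{Re}\Psi/\Psi(\sqrt c)$ is the harmonic measure of the circle in the disk slit along $[0,\rho]$.

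**(a)** We have the elementary bounds
$$K\ge\frac\pi{\sqrt c},\qquad\Psi(1)\ge\frac2{\sqrt{c\kappa}},\qquad\Psi(\sqrt c)-\Psi(1)\le\int_1^{(1+c)/2}\frac{dy}{\sqrt{(y-1)(c-y)}}=\frac\pi2 .$$
Put $g=\pi\Psi(1)/K$. These bounds give $\gamma\le\frac\pi4\sqrt{c\kappa}$ and $\gamma g\le\frac\pi2\sqrt c$. Write $A=A(\epsilon)$.

For the upper bound, let $k=\lceil A/g\rceil$ and
$$P=\frac{\cosh(k\pi\Psi/K)}{\cosh(kg)}.$$
This function is real on the whole diameter, so it extends analytically to the disk by reflection. It satisfies $P(1)=1$, and $|P|\le\epsilon$ on $[0,\rho]$. On the disk,
$$|P|\le\frac{\cosh((1+\gamma)kg)}{\cosh(kg)}\le e^{\gamma kg}\le e^{\gamma A+\pi\sqrt c/2}.$$
So $f=(1-P)/(1-t)$ is feasible, and $\|f\|\le(1+\sup|P|)/(\sqrt c-1)$.

For the lower bound, let $f$ be feasible and put $P=1-(1-t)f$. By Taylor approximation, we may assume that $f$ is a polynomial. Let
$$\Gamma(x)=\log\big|x+\sqrt{x^2-1}\big|$$
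be the Green function of the complement of $[-1,1]$. It is subharmonic in the plane, vanishes on $[-1,1]$, and is at most $\log(1+2|x|)$. So $\Gamma(P/\epsilon)$ is subharmonic, vanishes on $[0,\rho]$, and equals $A$ at $t=1$.

Let $\omega$ be the harmonic measure of the slit disk seen from $t=1$, restricted to the circle. Its mass is $1/(1+\gamma)$. It is dominated by the Poisson measure of the full disk, whose density is at most $(\sqrt c+1)/(\sqrt c-1)$. Subharmonicity and Jensen's inequality give
$$e^{(1+\gamma)A}\le1+\frac{2(1+\gamma)}\epsilon\int|P|\,d\omega .$$
Since $e^{-A}\le\epsilon$, we obtain
$$e^{\gamma A}\le1+2(1+\gamma)\frac{\sqrt c+1}{\sqrt c-1}\,\|P\|.$$
Now use $\|P\|\le1+(1+\sqrt c)\|f\|$ and the bound on $\gamma$.

**(b)** The polynomial $1+t+\dots+t^{k-1}$ has squared norm $k$ and residual $t^k\le\rho^k$. This gives the upper bound.

For the lower bound, let $f$ be a feasible polynomial and put $P=1-(1-t)f$. Set
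$$\delta=\min\Big\{\frac{1-\rho}2,\ \frac1{4\|f\|^2}\Big\},\qquad x=1-\delta.$$
Then $|f(x)|\le\|f\|/\sqrt\delta$, so $P(x)\ge1/2$.

On the unit circle, $|1-t|\le2|t-x|$. So the Poisson average of $|(1-t)f|^2$ at $x$ is at most $8\delta\|f\|^2\le2$. Hence the Poisson average of $\log^+|P|$ is at most $\sqrt2$. Since $\psi\ge1$ on $(\rho,1]$, the slit has harmonic measure at least $\delta/\Psi(1)$ from $x$. Subharmonicity of $\log|P|$ gives
$$-\log2\le-\frac\delta{\Psi(1)}\log\frac1\epsilon+\sqrt2 .$$
For small $\epsilon$, this forces $\|f\|^2\ge\log(1/\epsilon)/(12\Psi(1))$. ∎

### F. Proofs of Theorems 1–3

**Proof of Theorem 1.** Note that $\Lambda=e^{\gamma A(\theta_-)}$. The lower bound follows from Theorems 5 and 6(a), together with $\underline R\ge1$.

For the upper bound, choose $\epsilon$ with $A(\epsilon)=A(\theta_-)+\kappa^{-1/2}$. Then $\epsilon/\theta_-\le1/\cosh(\kappa^{-1/2})$, so $1-\epsilon/\theta_-\ge1/(3\kappa)$. Since $\gamma\kappa^{-1/2}\le\pi\sqrt c/4$, Theorem 6(a) gives $\mathcal N(\epsilon)\le C\Lambda$. Now apply Theorem 5.

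As $\kappa\to\infty$, the denominator of $\gamma$ is asymptotic to $2/\sqrt{\kappa(c-1)}$. Its numerator tends to the integral in the theorem. This gives the stated limit. ∎

**Proof of Theorem 2.** A mean-free policy is a function of the $n-1$ contrasts, so its law does not depend on $\mu$. Rescale $\mu_1$ in the proof of Lemma 1 so that $\|z\|=\zeta$. A nonnegative expected return makes the left side of Eq. 4 nonnegative. This gives the bias condition in Eq. 3. The other condition says that the volatility inflation is at most $R$. Lemma 4, with $n-1$ samples, and Theorem 6(a) give the lower bound.

For the upper bound, run Algorithm 1 with $X=U$ and with $\epsilon$ as in the previous proof. This policy is mean-free. The calculation in Appendix D shows that its expected return is positive for large $n$. Since $B\ge(1-\epsilon)\sigma^{-2}$, its volatility inflation is at most
$$\frac{\sqrt\kappa\,\|f\|}{1-\epsilon}+o(1)\le3\kappa^{3/2}\|f\|+o(1).$$
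Take $f$ to be a sufficiently accurate Taylor polynomial of the function built in Appendix E. ∎

**Proof of Theorem 3.** Part (a) follows from Theorems 5 and 6(b), with $\epsilon=\theta_-/2$.

*Upper bound in (b).* Let $S$ be the sample covariance and put $W=\Sigma^{-1/2}S\Sigma^{-1/2}$. This is a white Wishart matrix independent of $\hat\mu$. Let $x$ and $y$ be vectors independent of $W$, with norms bounded in probability. Rotation invariance and the limits of the Wishart spectrum and its smallest eigenvalue (Bai & Silverstein, 2010) give
$$x^TW^{-1}y-\frac{x^Ty}{1-c}\to0,\qquad x^TW^{-2}y-\frac{x^Ty}{(1-c)^3}\to0$$
in probability. So $(1-c)$ times $e^TS^{-1}e$, $e^TS^{-1}\hat\mu$ and $\hat\mu^TS^{-1}\hat\mu$ estimate $\sigma^{-2}$, $a/\sigma$ and $\|z\|^2+c$ consistently, uniformly on $\mathcal M$.

Put $\alpha=\Delta/(ca\sigma)$, with $\alpha=0$ when $a=0$. Since $\Delta\le a^2/b^2$, this function is continuous on the compact closure of the set of possible $(a,\Delta,\sigma)$. Projecting the estimates onto that set gives a uniformly consistent $\hat\alpha$.

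Let $w$ be $S^{-1}(e+\hat\alpha\hat\mu)$, normalized so that $e^Tw=1$. With $\chi=m+\alpha z$, and using that $z/a$ is bounded, we get
$$\frac{\mu^Tw}a-\frac{z^T\chi}{a\,m^T\chi}\to0,\qquad\|w\|_\Sigma^2-\frac{\|\chi\|^2+\alpha^2c}{(1-c)(m^T\chi)^2}\to0$$
uniformly in probability. Both deterministic terms are bounded above and away from zero. Replace $w$ by $e$ whenever it is undefined or $\|w\|$ exceeds a sufficiently large constant. Bounded convergence then gives
$$\mathcal S=(1+o(1))\sqrt{1-c}\,\frac{z^T\chi}{\sqrt{\|\chi\|^2+\alpha^2c}}.$$
Substituting $\alpha$ shows that the last fraction is Eq. 1 with $c$ in place of $p/n$.

*Lower bound in (b).* The quantity $\underline R$ is nondecreasing as $\theta_-$ decreases. Let $R$ be any number above its limit. Fix $0<\bar t<\min\{c,\rho\}$ and distinct $t_1,\dots,t_J\in(0,\bar t)$.

Let $E_1$ have the orthonormal basis $e,u_1,\dots,u_J$. Define $\Sigma_1$ by taking the $u_j^Tr$ to be independent $N(0,s_j)$ variables and
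$$e^Tr=\beta\sum_ju_j^Tr+\sigma\xi,\qquad\sigma^2=1-\rho/2,$$
where $\xi$ is an independent standard Gaussian. For small fixed $\beta>0$, the covariance in Eq. 6 lies in $\mathcal U$. Its minimum-variance portfolio is $e-\beta\sum_ju_j$, with volatility $\sigma$. Also,
$$u_j^T(s_j^{-1}I-\Sigma^{-1})r=\beta\xi/\sigma.$$

For each $\theta_-$, there are estimators satisfying Eqs. 3 and 5 for infinitely many $n$. Let $u$ be the $E_2$-component of $w$. The $E_1$-component is itself a portfolio, so it has variance at least $\sigma^2$. Hence $E\|u\|^2\le(R^2-1)\sigma^2/(1-\bar t)$.

Apply Lemma 2 with $v=v_j$ and $y=u_j$, and Lemma 3 with $\eta_i=-\xi_i/\sigma$. Along a subsequence, $u_j^TEw\to-\beta s_j\phi(t_j)$, where
$$c\|\phi\|^2\le\frac{R^2-1}{1-\bar t}.\tag{10}$$
The bias condition gives $s_j\beta^2(1-s_j\phi(t_j))^2\le b^2\sigma^2$.

Let $\theta_-\to0$, and then let the points $t_j$ increase to a dense subset of $(0,\bar t)$. By weak compactness, some $\phi$ satisfying Eq. 10 equals $1/(1-t)$ on that interval. By analyticity, it equals $1/(1-t)$ on the whole disk, so $\|\phi\|^2=1/(1-c)$. Letting $\bar t\to0$ in Eq. 10 gives $R^2\ge1/(1-c)$. ∎
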